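# A Sharp Small-Gain Threshold for Data-Driven Stabilization of Large-Scale Networks with Gaussian Interconnections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional methods stabilize a large network from a few samples of its subsystems, but their small-gain conditions are only sufficient. We determine when so few data can succeed. Our networks consist of a fixed number of clusters of $N$ identical, stabilizable, underactuated subsystems with matched nonlinearities and bounded matched perturbations. The couplings are unknown, independent, zero-mean Gaussian variables with known cluster-wise variances. Noise-free data from one subsystem per cluster yield an explicit *small-gain index* $\varrho$. If $\varrho<1$, decentralized periodic *integral sliding mode* controllers render the perturbed network globally exponentially stable with probability tending to one. They share only a clock and depend neither on $N$ nor on the realized couplings. If $\varrho>1$, keeping the state bounded uniformly in $N$ under small measurement errors requires $\Omega(N)$ samples of the *entire* network, even with centralized, nonlinear, or adaptive control. It also requires a controller description of $\Omega(N^2)$ bits, even when the model is known. Conversely, $O(N)$ network samples suffice for every $\varrho$. The critical case $\varrho=1$ is left open.

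**Index Terms.** Large-scale networks, data-driven control, integral sliding mode control, small-gain conditions, random matrices.

## I. Introduction

Controlling a large-scale network with unknown dynamics is difficult because both the experiments and the computations grow with its size. Compositional methods avoid this growth. They design a controller for each subsystem from local data and then certify the interconnection through a small-gain condition [1]. Integral sliding mode (ISM) control [2] adds exact rejection of matched perturbations.

When the small-gain condition fails, however, nothing is learned. A better certificate might succeed with the same data, or the network might be beyond *every* method that uses so few data. This paper locates the boundary between these two situations for densely coupled Gaussian networks.

### A. Related Work on Data-Driven Compositional Control

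Our starting point is the work of Samari, Incremona, Ferrara, and Lavaei [3]. They combine noise-free local data, known interconnection weights, input-to-state stability, and ISM control to stabilize networks with matched nonlinearities. They point out that their condition is not necessary and is hardest to meet on fully connected networks. Later work treats noisy data for sliding mode control [4] and for infinite networks [5]. These results give sufficient conditions and do not limit what other controllers could achieve.

Time-varying decentralized feedback is known to be stronger than time-invariant feedback [6]. Miller [7] and Miller and Davison [8] use linear periodic controllers that probe the plant, and we borrow this idea. Their plants have a fixed dimension, whereas we need one controller for all network sizes.

### B. Related Work on Random Networks and Lower Bounds

May [9] identified the stability threshold of *uncontrolled* random networks. It has been extended to multidimensional nodes by mean-field methods [10], and the difficulty of estimating the distance to it is studied in [11].

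Chen and Hazan [12] prove dimension-dependent lower bounds for black-box control on specific hard instances. Dereziński, Epperly, and Meyer [13] show that solving a linear system without access to the transpose can require a number of matrix–vector products proportional to the dimension. Our converse uses the conditioning technique of this literature [14]. To our knowledge, no earlier result gives a coupling threshold at which such a lower bound meets a decentralized design.

### C. Main Contribution

For the network class of Section II, we compute an index $\varrho$ from local data and the coupling variances, and prove three results.

1. If $\varrho<1$, decentralized ISM controllers stabilize the network with high probability, without any network-level data (Theorem 1).
2. If $\varrho>1$, size-independent boundedness under small measurement errors requires $\Omega(N)$ network samples and an $\Omega(N^2)$-bit description, for every well-posed causal controller (Theorem 2).
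3. For every $\varrho$, a centralized design succeeds with $O(N)$ network samples (Theorem 3).

Hence, away from $\varrho=1$, decentralized control succeeds on this class exactly when *some* design using $o(N)$ network samples does.

## II. Problem Formulation

### A. Notation

We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, induced, and Frobenius norms. The conjugate transpose, pseudoinverse, and spectral radius of $X$ are $X^*$, $X^\dagger$, and $\rho(X)$. The closed right half-plane is $\mathbb C_+$, and $\mathbf 1$ is the vector of ones. For a signal with subsystem components $e_i$,
$$\|e\|_t:=\Big(\sum_i\sup_{0\le s\le t}|e_i(s)|^2\Big)^{1/2}.$$
"With high probability" means with probability tending to one as $N\to\infty$. Constants never depend on $N$. Discontinuous feedback is understood in the Filippov sense.

### B. Individual Subsystems

**Definition 1 (Subsystems).** There are $p$ clusters of $N$ subsystems each. Subsystem $i$ of cluster $a$ obeys
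$$\dot x_i=A_ax_i+B_a\big(u_i+\varphi_a(x_i)+\gamma_i(x_i,t)\big)+w_i, \tag{1}$$
with state $x_i\in\mathbb R^{n_a}$, input $u_i\in\mathbb R^{m_a}$, and interconnection input $w_i$. The pair $(A_a,B_a)$ is stabilizable, and $\operatorname{rank}B_a=m_a<n_a$. The nonlinearity is $\varphi_a=\Lambda_aM_a$, where $M_a$ is a known continuously differentiable dictionary. The perturbation $\gamma_i$ is continuous in $x_i$, measurable in $t$, and satisfies $|\gamma_i|\le\bar\gamma$ with $\bar\gamma$ known. The matrices $A_a,B_a,\Lambda_a$ are unknown.

### C. Interconnected Network

**Definition 2 (Gaussian Network).** Let $n=\sum_an_a$, and let $S=\{s_{ab}\}$ be a known nonnegative $p\times p$ matrix. Setting $w=Dx$ gives
$$\dot x=(A+D)x+B\big(u+\varphi(x)+\gamma\big),\qquad x\in\mathbb R^{nN}. \tag{2}$$
The block of $D$ from cluster $b$ to cluster $a$ is $\sqrt{s_{ab}}\,W^{ab}$. All entries of the matrices $W^{ab}\in\mathbb R^{n_aN\times n_bN}$ are independent $\mathcal N(0,1/N)$ variables. The matrix $D$ is drawn once and is unknown.

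The zero pattern of $S$ is the cluster topology, and $p=1$ gives a fully connected network. A matrix is *local* if it has the form $\mathsf{blkdiag}(I_N\otimes K_1,\dots,I_N\otimes K_p)$ with blocks $K_a$ independent of $N$ and $D$. We denote it by dropping the cluster index, as for $A$ and $B$ in (2).

Fix a constant $L$ such that $\mathbb P(\|D\|>L)\le e^{-N}$, also when the entries are complex Gaussian [15, Sec. 4.4].

### D. Controllers and Stability

A controller receives $y=x+e$, where $e$ is a measurement error. It may be centralized, nonlinear, discontinuous, or adaptive. We require only that it be well posed when the coupling is replaced by an external signal.

**Definition 3 (Controller).** A controller is a set of admissible pairs $(y,u)$, closed under restriction to initial time intervals, with the following property. For each $y(0)$ and each piecewise constant $d$, one can select an admissible pair, with $u$ locally integrable, that solves
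$$\dot y=Ay+B\big(u+\varphi(y)\big)+d. \tag{3}$$
This solution exists as long as $y$ stays bounded. Its restriction $y|_{[0,t]}$ is a Borel function of $y(0)$ and the values of $d$ on $[0,t)$.

**Definition 4 (Boundedness and Stability).** The closed loop is *$(C,\eta)$-bounded* if, for $\gamma=0$, every solution on an interval $[0,t]$ with $|x(0)|\le1$ and $\|e\|_t\le\eta$ satisfies $|x|\le C$ there.

It is *$(C,\alpha,\eta)$-stable* if, in addition, $|x(t)|\le Ce^{-\alpha t}|x(0)|$ for $e=0$, every $x(0)$, and every admissible $\gamma$.

**Definition 5 (Design Procedure).** A design procedure with $\mathcal T$ *network samples* knows $S$ and the subsystem models. It chooses $\mathcal T$ network states $v_1,\dots,v_{\mathcal T}$, each on the basis of the earlier answers. At each state it is told the exact unperturbed derivative, or equivalently $Dv_l$. It then returns a controller. The choices, and the selected solutions of (3), depend on the answers in a jointly Borel way.

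Our question is how many network samples are needed to meet Definition 4 with constants independent of $N$.

## III. Data-Driven Framework

### A. Data-Driven Small-Gain Index

As in [3], we sample an unperturbed subsystem. One subsystem per cluster is enough, and its input $w_i$ is either measured or disconnected. Let $X_a,X_a^+,U_a,W_a$ contain the samples of $x_i,\dot x_i,u_i,w_i$.

**Assumption 1 (Data Richness).** The local data are noise-free, and $J_a=[X_a;M_a(X_a);U_a]$ has full row rank.

**Lemma 1 (Data-Based Local Gains).** *The local data determine $A_a$, $B_a$, and $\varphi_a$. Let*
$$\Pi_a=I-B_aB_a^\dagger,\qquad F_a(\lambda)=\big(\Pi_a(\lambda I-A_a)\big)^\dagger .$$
*On $\mathbb C_+$, the function $F_a$ is real-analytic and nowhere zero, $F_a(\lambda)(\lambda I-A_a)$ is an orthogonal projector, and*
$$F_a\Pi_a=F_a,\qquad \Pi_a(\lambda I-A_a)F_a=\Pi_a,\qquad \lim_{|\lambda|\to\infty}\lambda F_a(\lambda)=\Pi_a. \tag{4}$$

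*Proof.* By (1), $[A_a\;\;B_a\Lambda_a\;\;B_a]=(X_a^+-W_a)J_a^\dagger$. Write $\Pi_a=E_a^\top E_a$, where $E_a$ has $n_a-m_a$ orthonormal rows. By the Hautus test, $H_a=E_a(\lambda I-A_a)$ has full row rank on $\mathbb C_+$. Hence $F_a=H_a^*(H_aH_a^*)^{-1}E_a$, which gives all the claims. ∎

We define the local gains, the gain matrix, and the *small-gain index* by
$$h_a(\lambda)=\|F_a(\lambda)\|_F^2,\qquad \Gamma(\lambda)=\{h_a(\lambda)s_{ab}\},\qquad \varrho=\max_{\lambda\in\mathbb C_+}\rho\big(\Gamma(\lambda)\big). \tag{5}$$
The maximum exists because $h_a$ vanishes at infinity.

### B. Data-Driven ISM Control

Our sliding variable does not use $w_i$. It therefore also rejects the matched part of the coupling, and the *ideal dynamics* are
$$\dot x=\tilde Ax+Bu^\star,\qquad \tilde A=A+\Pi D. \tag{6}$$
Given instants $0=t_0<\dots<t_\ell=T$, consider the ideal law
$$u^\star(t)=\sum_{l\le j}K_{jl}\,y(t_l),\qquad t\in[t_j,t_{j+1}). \tag{7}$$
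Using the projection matrix $B_a^\dagger$ of [16], set
$$\begin{aligned}\sigma_i(t)&=B_a^\dagger\Big(y_i(t)-y_i(0)-\int_0^t(A_ay_i+B_au_i^\star)\,ds\Big),\\ u_i&=u_i^\star-\varphi_a(y_i)-k\sigma_i-\Theta\,\sigma_i/|\sigma_i|.\end{aligned} \tag{8}$$
Both (7) and (8) are restarted every $T$ time units.

**Lemma 2 (ISM Layer).** *Let $\mathcal D$ be a set of coupling matrices, possibly of different sizes, with $\|D\|\le L$. Suppose that the $K_{jl}$ are bounded on $\mathcal D$, and that (6)–(7) with $y=x$ give $|x(T)|\le|x(0)|/2$ for all $D\in\mathcal D$. Let $\Theta>\bar\gamma$.*

*Then there are constants $k,C,\alpha,\eta>0$ such that (7)–(8) is a controller that renders (2) $(C,\alpha,\eta)$-stable for every $D\in\mathcal D$. For $e=0$, the sliding mode $\sigma=0$ holds after a finite time.*

*Proof.* In (3), the law (8) gives $\dot\sigma_i\in-k\sigma_i-\Theta\,\partial|\sigma_i|+B_a^\dagger d_i$. This monotone inclusion has a unique solution, continuous in $d$, and $y$ then solves a linear equation. Thus Definition 3 holds.

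Now consider (2) over one period. Put $\eta_i=\sup|e_i|$, with $\sum_i\eta_i^2\le\eta^2\le1$. Define $\bar\sigma_i$ as $\sigma_i$, but with $x_i$ in place of $y_i$ and the same $u_i^\star$. Then $\bar\sigma(0)=0$, and
$$\dot x=\tilde Ax+Bu^\star+B\dot{\bar\sigma},\qquad \dot{\bar\sigma}_i=-k\sigma_i-\Theta\frac{\sigma_i}{|\sigma_i|}+\gamma_i+v_i,$$
where $v=B^\dagger Dx+\varphi(x)-\varphi(y)$.

Let $\Phi(t)$ be the transition matrix of (6)–(7). Integrate the term $B\dot{\bar\sigma}$ by parts and use induction over the intervals in (7). This gives a constant $C_1\ge1$, independent of $k$, such that
$$\|\Phi(t)\|\le C_1,\qquad |x(t)-\Phi(t)x(0)|\le C_1\Big(\sup_{[0,t]}|\bar\sigma|+\eta\Big). \tag{9}$$

The difference $|\sigma_i-\bar\sigma_i|$ is at most a constant times $\eta_i$. Hence there is a constant $C_2$ such that $|\bar\sigma_i|>C_2\eta_i$ implies
$$\bar\sigma_i^\top\sigma_i\ge\max\big\{|\bar\sigma_i|^2/2,\ (\bar\gamma/\Theta)|\bar\sigma_i||\sigma_i|\big\}.$$
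In that case, $\frac{d}{dt}|\bar\sigma_i|\le-\frac k2|\bar\sigma_i|+|v_i|$. Therefore $|\bar\sigma_i(t)|\le C_2\eta_i+k^{-1/2}(\int_0^t|v_i|^2)^{1/2}$, and summing squares gives
$$|\bar\sigma(t)|\le C_2\eta+(T/k)^{1/2}\sup_{[0,t]}|v|. \tag{10}$$

Set $C=3C_1$, and let $L_\varphi$ be a Lipschitz constant of the $\varphi_a$ on the ball of radius $C+1$. Then $|v|\le\|B^\dagger\|L|x|+L_\varphi\eta$ whenever $|x|\le C$. If $e=0$, this holds everywhere with $\eta=0$.

Choose $k$ so that $C_1(T/k)^{1/2}\|B^\dagger\|L\le1/(8C_1)$. By (9) and (10), for some constant $C_3$,
$$|x(t)-\Phi(t)x(0)|\le\frac1{8C_1}\sup_{[0,t]}|x|+C_3\eta .$$
Consequently,
$$\sup_{[0,t]}|x|\le2C_1|x(0)|+2C_3\eta,\qquad |x(T)|\le\tfrac34|x(0)|+2C_3\eta .$$

Take $\eta=\min\{1,1/(8C_3)\}$. If $|x(0)|\le1$, then $|x|$ never reaches $C$ and $|x(T)|\le1$. Iterating over the periods proves boundedness. For $e=0$, the same estimates give the exponential bound with $\alpha=\ln(4/3)/T$.

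Finally, for $e=0$, all sufficiently late periods satisfy $\|B^\dagger\|L|x|\le\Theta-\bar\gamma$. In these periods, $|\sigma_i|$ cannot increase from zero. ∎

## IV. Compositional Framework

We now construct an ideal law (7) with *local* gains. We use the following strong convergence theorem [17], [18].

**Fact 1 (Strong Convergence).** *Let $Z_1,\dots,Z_q$ be independent $N\times N$ matrices with independent centered Gaussian entries of variance $1/N$, either all real or all circularly symmetric complex. For every polynomial $P$ in the $Z_j$ and $Z_j^*$ with fixed matrix coefficients, $\|P(Z)\|\to\|P(c)\|$ almost surely. Here $c_j=\ell_j+(\ell_j')^*$, where the $\ell_j,\ell_j'$ are creation operators on the full Fock space. In particular, they are isometries with mutually orthogonal ranges.*

This also follows by applying [19, Thm. 2.10] to the Hermitian and skew-Hermitian parts. Matrix coefficients are allowed because isometric $*$-homomorphisms are completely isometric.

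**Lemma 3 (Typical Interconnections).** *If $\varrho<1$, there is an integer $d$ such that, with high probability,*
$$\|D\|\le L,\qquad \sup_{\lambda\in\mathbb C_+}\|(DF(\lambda))^d\|\le\tfrac12. \tag{11}$$

*Proof.* We first recall a Haagerup-type inequality (cf. [20]). Let $P$ be a scalar polynomial, homogeneous of degree $d$ in the $c_j$ and free of adjoints. Since $(\ell_i')^*\ell_j=0$, it splits into $d+1$ sums. In the $r$-th sum, $r$ factors $\ell$ precede $d-r$ factors $(\ell')^*$. By orthogonality of the ranges, the norm of each sum equals the induced norm of a matrix formed from the coefficients of $P$. Thus $\|P(c)\|$ is at most $d+1$ times the Euclidean norm of these coefficients.

After reordering the coordinates, $D$ is an $n\times n$ array of independent matrices $Z_j$, scaled by the numbers $\sqrt{s_{ab}}$. Within each entry of $(DF)^d$, distinct index paths give distinct monomials. Put $\Gamma'=S\,\mathsf{diag}(h_1,\dots,h_p)$. The squared coefficients of all entries sum to $\sum_an_a[(\Gamma')^d\mathbf 1]_a$. By Fact 1,
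$$\lim_{N\to\infty}\|(DF(\lambda))^d\|\le(d+1)\big(n\,\mathbf 1^\top\Gamma'(\lambda)^d\,\mathbf 1\big)^{1/2}.$$

The matrices $\Gamma'(\lambda)$, together with $0$, form a compact set, and $\rho(\Gamma')=\rho(\Gamma)\le\varrho<1$. Their powers therefore decay exponentially, uniformly in $\lambda$. Choose $d$ so that the right-hand side is at most $1/4$ on $\mathbb C_+$.

The set of values $F(\lambda)$ is bounded, and $(DF)^d$ is uniformly Lipschitz on it when $\|D\|\le L$. A finite net of this set gives (11). ∎

For a set $\mathcal D$ as in Lemma 2, let $\mathfrak B$ consist of the bounded functions that assign to each $D\in\mathcal D$ a complex matrix of the same size. With the supremum of the induced norm, $\mathfrak B$ is a Banach algebra. It contains $\tilde A$ and all local matrices of that size. The next lemma is a variant of the Hautus test for bounded operators (cf. [21]).

**Lemma 4 (Uniform Hautus Test).** *Let $\mathcal X\subset\mathfrak B$ be a closed subalgebra containing $I$ and $\tilde A$. Let $\mathcal U$ be a real linear space of real matrix functions on $\mathcal D$ with $B\mathcal U\subset\mathcal X$. Let $\mathcal J$ be the closed complex span of $\{\tilde A^jBU:j\ge0,\ U\in\mathcal U\}$. Suppose that*
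$$(\lambda I-\tilde A)\mathcal X+\mathcal J=\mathcal X\qquad\text{for all }\lambda\in\mathbb C_+. \tag{12}$$
*Then there are $T'>0$ and a step function $U:[0,T']\to\mathcal U$ such that*
$$\sup_{D\in\mathcal D}\Big\|e^{\tilde AT'}+\int_0^{T'}e^{\tilde A(T'-t)}BU(t)\,dt\Big\|<\tfrac12. \tag{13}$$

*Proof.* Left multiplication by $\tilde A$ induces a bounded operator $\bar A$ on $\mathcal X/\mathcal J$. By (12), $\lambda-\bar A$ is surjective for $\lambda\in\mathbb C_+$, so its adjoint is bounded below.

A spectral point of maximal real part lies on the boundary of the spectrum. It is therefore an approximate eigenvalue of the adjoint, and cannot belong to $\mathbb C_+$. Hence $e^{\bar At}\to0$, which is trivial if the quotient is zero. Choose $T'$ with $\operatorname{dist}(e^{\tilde AT'},\mathcal J)<1/2$.

Consider the integrals in (13) over all step functions with values in $\mathcal U+\mathrm i\,\mathcal U$. They form a linear space. Its closure contains $e^{\tilde As}BU$ for $s\in[0,T']$ and $U\in\mathcal U$, and thus all derivatives at $s=0$. It therefore contains $\mathcal J$. This gives (13) for a complex step function. Taking real parts does not increase the norm. ∎

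A *word* is a finite product of factors $\tilde A$ and $BK$, where each $K$ is real and local. The empty word is $I$. We will see that subsystems can evaluate words without communicating. The key step is that words already suffice for (12).

**Lemma 5 (Words Suffice).** *Let $\mathcal D$ be the set of all real $D$, of all sizes $N$, that satisfy (11). Let $\mathcal X$ be the closed complex span of the words. Let $\mathcal U$ be the real span of the products $Kw$, with $K$ real and local and $w$ a word. Then (12) holds.*

*Proof.* Fix $\lambda\in\mathbb C_+$. For $t\ge0$, put $\lambda_t=\lambda+t$ and $F_t=F(\lambda_t)$, and define the local matrix
$$G_t=F_t+\frac1{1+t}\big(I-F_t(\lambda_tI-A)\big)(I-\Pi).$$
By (4),
$$G_t\Pi=F_t,\qquad \Pi(\lambda_tI-A)G_t=\Pi,\qquad \lim_{t\to\infty}\lambda_tG_t=I. \tag{14}$$
Since $(\Pi DG_t)^{j+1}=\Pi(DF_t)^jDG_t$, condition (11) shows that $I-\Pi DG_t$ is invertible in $\mathfrak B$. Hence
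$$X_t=G_t(I-\Pi DG_t)^{-1},\qquad Y_t=(\lambda_tI-\tilde A)X_t-I$$
are real-analytic $\mathfrak B$-valued functions on $[0,\infty)$.

For large $t$, the matrix $G_t$ is invertible. By (14), $\Pi$ annihilates $\lambda_tI-A-G_t^{-1}$, so this matrix equals $BK_t$ for a complex local $K_t$. Also by (14), $\|BK_t\|=o(|\lambda_t|)$. Therefore, for large $t$,
$$X_t=(\lambda_tI-\tilde A-BK_t)^{-1}=\sum_{j\ge0}\lambda_t^{-j-1}(\tilde A+BK_t)^j\in\mathcal X,$$
and $Y_t=BK_tX_t\in\mathcal J$.

The images of $X_t$ in $\mathfrak B/\mathcal X$ and of $Y_t$ in $\mathfrak B/\mathcal J$ are analytic and vanish for large $t$. They thus vanish at $t=0$, which gives $X_0\in\mathcal X$ and $Y_0\in\mathcal J$.

Finally, $\mathcal J$ is a right ideal of $\mathcal X$. Every $V\in\mathcal X$ equals $(\lambda I-\tilde A)X_0V-Y_0V$, which proves (12). ∎

**Lemma 6 (Decentralized Realization).** *For the set $\mathcal D$ of Lemma 5, there is a law (7) with local gains such that (6) gives $|x(T)|\le|x(0)|/2$ for all $D\in\mathcal D$.*

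*Proof.* Give each subsystem finitely many registers of the size of its state. Stacked over the network, these are vectors $r^1,r^2,\dots$ in $\mathbb R^{nN}$. A *routine* is a finite list of instructions of two kinds:

- overwrite a register with a real linear combination of $x$ and the registers;
- apply $u^\star=\sum_lK_lr^l$ to (6) for a fixed time, with local $K_l$.

A routine acts on $(x,r^1,r^2,\dots)$ by a linear map that is bounded over $\mathcal D$. Call a map *attainable* if it is a limit of such maps, uniformly over $\mathcal D$. Compositions of attainable maps are attainable. So are the following three operations.

*(i) $x\leftarrow x+BKr$.* Apply $Kr/\delta$ for time $\delta$, and let $\delta\to0$.

*(ii) $r\leftarrow\tilde A^jx$.* With zero input, accumulate the $j$-th finite difference of $x$ with step $\delta$. The register receives $\delta^{-j}(e^{\tilde A\delta}-I)^jx$, and the state becomes $e^{\tilde Aj\delta}x$. Let $\delta\to0$.

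*(iii) $r'\leftarrow\tilde A^jBKr$.* Store $\tilde A^jx$ by (ii), add $BKr$ to $x$ by (i), and store $\tilde A^j(x+BKr)$ in another register. Then restore $x$ and subtract the two stored values.

By induction on the length of a word $w$, the operation $r\leftarrow wx$ is attainable and leaves $x$ unchanged.

By Lemmas 4 and 5, (13) holds for a step function with finitely many values of the form $\sum_lK_lw_l$. Load the vectors $w_lx$ into registers, and then apply this input. The resulting attainable map contracts $x$ by a factor strictly below $1/2$, uniformly over $\mathcal D$.

Hence some actual routine, started with zero registers, contracts $x$ by a factor at most $1/2$. Its registers are linear combinations of past samples of $x$, so its input has the form (7) with local gains. ∎

**Theorem 1 (Stabilization Below the Threshold).** *Consider the network of Definitions 1 and 2 under Assumption 1, and suppose that $\varrho<1$. Then there are $p$ local controllers of the form (7)–(8), one per cluster, and constants $C,\alpha,\eta>0$, such that the closed loop is $(C,\alpha,\eta)$-stable with high probability.*

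*The controllers depend only on the local data, $S$, and $\bar\gamma$. Each subsystem uses only its own measured state and a common clock.*

*Proof.* Lemmas 6 and 2 give one decentralized controller for all $D$ satisfying (11). By Lemma 3, this condition holds with high probability. ∎

## V. Converse Results

**Theorem 2 (Impossibility Above the Threshold).** *Consider the network of Definitions 1 and 2, and suppose that $\varrho>1$. Let $0\le\kappa<(1-1/\varrho)/p$ and $C,\eta>0$. Then there is $c>0$ such that the following holds for all large $N$.*

*Fix any family of at most $e^{cN^2}$ design procedures, each using at most $\kappa N$ network samples. With probability at least $1-2e^{-N}$, none of them returns a controller that renders the network $(C,\eta)$-bounded.*

*Proof.* We may assume $\eta\le1$. By continuity, there are $\lambda$ with $\operatorname{Re}\lambda>0$ and numbers $\varepsilon,\theta>0$ such that
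$$\beta:=\theta\,\rho(\Gamma(\lambda))>1,\qquad \theta<1-p(\kappa+\varepsilon). \tag{15}$$
We omit the argument $\lambda$ from $F$, $h_a$, and $\Gamma$. Let $\nu\ge0$ satisfy $\nu^\top\Gamma=\rho(\Gamma)\nu^\top$ and $\sum_a\nu_a=1$. Define $\delta>0$ and a residual $\omega$ by
$$\delta^2=\frac{\beta-1}{\beta}\,\frac{\theta}{4n}\sum_a\nu_ah_a,\qquad \omega(z)=F\big[(\lambda I-A-D)z-x_0\big].$$
We show that a successful controller achieves $|\omega(z)|<\delta$ using a bounded number of products with $D$, and that this is very unlikely.

*Step 1: A bounded closed loop gives a small residual.* Let $T_0=(Q+1)\tau$, where the integer $Q$ and the step $\tau$ are chosen below. A *run* from $x_0$ is the selected solution of (3) with $y(0)=x_0$, with $d=0$ on $[0,\tau)$, and with
$$d=D\bar y_j\ \text{ on }[j\tau,(j+1)\tau),\qquad \bar y_j=\frac1\tau\int_{(j-1)\tau}^{j\tau}y\,ds,\qquad 1\le j\le Q.$$
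Set $\bar y_j=0$ if the solution does not exist up to $j\tau$. By causality, a run accesses $D$ only through $Q$ adaptively chosen products.

Suppose that $\|D\|\le L$, that $|x_0|\le1$, and that the closed loop is $(C,\eta)$-bounded. Let $x$ solve (2) from $x_0$ with $\gamma=0$ and the input $u$ of the run. Put $e=y-x$. Then $x$ is a closed-loop solution with measurement error $e$. As long as $\|e\|_t\le\eta$, we thus have $|x|\le C$ and $|y|\le C+1$, and both solutions continue. Moreover,
$$\dot e=(A+D)e+B\big(\varphi(y)-\varphi(x)\big)-(Dy-d).$$

The integral $\int_0^t(Dy-d)_i\,ds$ telescopes. Its norm is at most the integral of $|(Dy)_i|$ over a subinterval of $[0,t]$ of length at most $2\tau$. The Cauchy–Schwarz and Minkowski inequalities then give
$$\|e\|_t\le(2\tau T_0)^{1/2}L(C+1)+L'\int_0^t\|e\|_s\,ds,$$
where $L'$ depends only on $L$, $C$, and the subsystem models. For fixed $T_0$ and small $\tau$, Gronwall's inequality gives $\|e\|_t<\eta$. By continuity, $|y|\le C+1$ on all of $[0,T_0]$.

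Since $FB=0$, we have $F\dot y=F(Ay+d)$. Multiplying by $e^{-\lambda t}$ and integrating gives
$$F\big[(\lambda I-A)\hat y-Dz-x_0\big]=-e^{-\lambda T_0}Fy(T_0),$$
where
$$\hat y=\int_0^{T_0}e^{-\lambda t}y\,dt,\qquad z=\sum_{j=1}^Q\bar y_j\int_{j\tau}^{(j+1)\tau}e^{-\lambda t}dt .$$
Here $|z-\hat y|\le(C+1)(2|\lambda|T_0+1)\tau$. Since $\|F(\lambda I-A)\|=1$,
$$|\omega(z)|\le(C+1)\Big(\|F\|e^{-T_0\operatorname{Re}\lambda}+(2|\lambda|T_0+1)\tau\Big)<\delta, \tag{16}$$
provided that $T_0$ is chosen large and then $\tau$ small. This fixes $Q$ independently of $N$.

*Step 2: A typical run has no small residual.* Fix one procedure. After its design phase, perform $R=\lfloor\varepsilon N/Q\rfloor$ runs of its controller. Each run starts from
$$x_0=\frac1{2\sqrt n}\,[\xi_0^1;\dots;\xi_0^p],$$
with fresh independent vectors $\xi_0^a\sim\mathcal N(0,I_{n_aN}/N)$. Thus $\mathbb E|x_0|^2=1/4$. In total, at most $(\kappa+\varepsilon)N<N$ products are requested.

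When a product $Dv$ is requested, do the following for every cluster $b$. Extend an orthonormal list in $\mathbb R^{n_bN}$ by one vector $q$, so that its span contains the block $v^b$. Then reveal $W^{ab}q$ for all $a$. The revealed vectors determine $Dv$.

Each $q$ is a function of the past and is orthogonal to its predecessors. By rotational invariance, the newly revealed vectors are independent $\mathcal N(0,I/N)$ vectors, independent of the past (cf. [14]).

Condition on everything before a given run. Let $V$ be the complex span of all the lists so far, viewed in $\mathbb C^{nN}$. Then $\dim V\le p(\kappa+\varepsilon)N$, and $D$ is known on $V$. Let $P^a$ be the orthogonal projector whose kernel is the cluster-$a$ block of $F(\lambda I-A-D)V$. With $F^a=I_N\otimes F_a$,
$$\|P^aF^a\|^2\le h_a,\qquad \frac1N\|P^aF^a\|_F^2\ge h_a\big(1-p(\kappa+\varepsilon)\big)>\theta h_a. \tag{17}$$

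Let $q_{b1},\dots,q_{bQ}$ be the vectors added during the run, and put $\xi^a_{bl}=W^{ab}q_{bl}$. Call the run *regular* if $|x_0|\le1$ and, for every $a$, the Gram matrix of the $pQ+1$ vectors $P^aF^a\xi_0^a$ and $P^aF^a\xi^a_{bl}$ is at least $\theta h_aI$.

This Gram matrix has fixed size and conditional mean $N^{-1}\|P^aF^a\|_F^2\,I$. Apply the Hanson–Wright inequality [15, Sec. 6.2] to its entries and to $|x_0|^2$. By (17), the run is irregular with conditional probability at most $e^{-c_1N}$, for some $c_1>0$ and all large $N$.

Consider a regular run and any $z$ in the complex span of its vectors $\bar y_j$. Up to an element of $V$, the blocks of $z$ are $\sum_l\alpha_{bl}q_{bl}$. Hence
$$P^a\omega^a(z)=P^aF^a\big(\lambda I-I_N\otimes A_a\big)\sum_l\alpha_{al}q_{al}-P^aF^a\Big(\sum_{b,l}\sqrt{s_{ab}}\,\alpha_{bl}\xi^a_{bl}+\frac{\xi_0^a}{2\sqrt n}\Big).$$
Write $\alpha_b=(\alpha_{bl})_l$. By Lemma 1, the first term has norm at most $|\alpha_a|$. Regularity and Young's inequality therefore give
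$$\theta h_a\Big(\sum_bs_{ab}|\alpha_b|^2+\frac1{4n}\Big)\le\big(|\alpha_a|+|\omega^a|\big)^2\le\beta|\alpha_a|^2+\frac{\beta}{\beta-1}|\omega^a|^2 .$$
Multiply by $\nu_a$ and sum over $a$. The terms in $\alpha$ cancel, because $\theta\nu^\top\Gamma=\beta\nu^\top$. What remains is
$$|\omega(z)|^2\ge\sum_a\nu_a|\omega^a|^2\ge\delta^2. \tag{18}$$

*Step 3: Union bound.* Suppose that $\|D\|\le L$ and the procedure succeeds. By (16) and (18), all $R$ runs are then irregular, whatever initial states are drawn. Such matrices $D$ therefore lie in a set of probability at most $e^{-c_1NR}$. This is at most $e^{-2cN^2}$ for a suitable $c>0$.

Summing over the family and adding $\mathbb P(\|D\|>L)$ gives at most $e^{-cN^2}+e^{-N}\le2e^{-N}$. ∎

**Remark 1 (Description Length).** Take $\kappa=0$, and fix any way of decoding binary strings of length $\lfloor cN^2\rfloor$ into controllers. With high probability, *every* string fails, even one computed from the exact matrix $D$. This excludes decentralized controllers with $o(N)$ bits of parameters per subsystem. It also covers arbitrary experiments, including single trajectories, that are recorded with $b$ bits per entry. Such a record must contain $\Omega(N/b)$ network samples.

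The obstruction in Theorem 2 is a lack of information, as the next result shows.

**Theorem 3 (Stabilization from Linearly Many Samples).** *Consider the network of Definitions 1 and 2 with any $S$. There are constants $C,\alpha,\eta>0$ and a design procedure with $nN$ network samples whose centralized controller renders the network $(C,\alpha,\eta)$-stable with high probability.*

*Proof.* Sampling a basis determines $D$. Let $\Psi(\lambda)=E(\lambda I-A-D)$, with $E$ from the proof of Lemma 1. We claim that there is $\epsilon>0$ such that, with high probability,
$$|\Psi(\lambda)^*v|\ge\epsilon|v|\qquad\text{for all }v\text{ and all }\lambda\in\mathbb C_+. \tag{19}$$

First fix $\lambda$ and let the entries of $D$ be complex Gaussian. Work on the event $\|\Psi\|\le L_1:=|\lambda|+\|A\|+L$. We prove the bound for vectors supported on a set $\mathcal S$ of clusters, by induction on $\mathcal S$. The empty set is trivial.

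Let $\epsilon'$ work for all proper subsets of $\mathcal S$, and put $t=\min\{1/2,\epsilon'/(4L_1)\}$. If a unit vector has $|v^b|\le t$ for some $b\in\mathcal S$, then $|\Psi^*v|\ge\epsilon'/4$. It remains to treat the unit vectors whose blocks in $\mathcal S$ all have norm above $t$. There are two cases.

- Suppose that some $b\in\mathcal S$ has $s_{ab}=0$ for all $a\in\mathcal S$. Then block $b$ of $\Psi^*v$ is $(I_N\otimes H_b^*)v^b$, whose norm is at least $t/\|F_b\|$.
- Otherwise, put $n'=\sum_{b\in\mathcal S}n_b$ and $m'=\sum_{b\in\mathcal S}m_b\ge1$. For fixed $v$, the blocks of $\Psi^*v$ in $\mathcal S$ have $n'N$ independent complex Gaussian coordinates, each of variance at least a constant times $1/N$. Bounding their density gives $\mathbb P(|\Psi^*v|\le2\epsilon)\le(c_2\epsilon)^{2n'N}$. The vectors under consideration have an $(\epsilon/L_1)$-net of size at most $(3L_1/\epsilon)^{2(n'-m')N}$. For small $\epsilon$, the union bound over this net tends to zero, and $|\Psi^*v|\ge\epsilon$ follows.

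This completes the induction.

The least eigenvalue of $\Psi\Psi^*$ equals $L_1^2-\|L_1^2I-\Psi\Psi^*\|$. By Fact 1, it has the same limit for real and complex entries, and we have shown that this limit is positive. Its square root is $1$-Lipschitz in $\lambda$ and is at least $|\lambda|-\|A\|-L$. A finite net in $\lambda$ now gives (19).

Let $\mathcal D$ consist of all real $D$ with $\|D\|\le L$ that satisfy (19). Take $\mathcal X=\mathfrak B$, and let $\mathcal U$ contain all bounded real matrix functions of the appropriate size. For $V\in\mathfrak B$, the function $X=\Psi^\dagger EV$ is bounded, and $E[(\lambda I-\tilde A)X-V]=0$. Thus $(\lambda I-\tilde A)X-V\in\mathcal J$, and (12) holds.

Lemma 4 gives an ideal law $u^\star(t)=U(t)y(0)$ of the form (7) with bounded gains. For each $D$, the gains that obey the same bound and contract by $1/2$ form a compact convex set. Choosing its element of least Frobenius norm makes the design Borel. Lemma 2 completes the proof. ∎

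**Corollary 1 (Data Complexity).** *Under Definitions 1 and 2 and Assumption 1, consider achieving $(C,\alpha,\eta)$-stability with high probability, for some constants independent of $N$. If $\varrho<1$, no network samples are needed. If $\varrho>1$, then $nN$ samples suffice, and every successful sequence of procedures satisfies*
$$\liminf_{N\to\infty}\frac{\mathcal T}{N}\ge\frac1p\Big(1-\frac1\varrho\Big).$$

*Proof.* Combine Theorems 1–3. ∎

## VI. Discussion

### A. Scalability Analysis

Evaluating $\varrho$ involves only subsystem-sized matrices, a $p\times p$ spectral radius, and one complex parameter. Below the threshold, the data, the design effort, and the controller size per subsystem are all independent of $N$. Above it, Remark 1 rules out every controller whose total description grows linearly in $N$, if Definition 4 is to hold with constants independent of $N$.

### B. Conservatism Analysis

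Theorem 2 assumes no Lyapunov function and no controller structure. For this network class, a better certificate, a different sliding mode law, or online adaptation therefore cannot move the threshold.

The results have the following limits.

- The couplings are dense and Gaussian, and the number of subsystem types is fixed.
- The local data are noise-free and, as in [3], rich enough to determine the local model.
- The lower bound concerns size-independent bounds and error tolerances. It does not exclude stabilization with transients that grow with $N$.
- Theorem 1 is an existence result. Its gains, memory, and sampling rate are independent of $N$, but we do not bound them, and they may be large.

## VII. Case Study

The benchmark subsystem of [3] has matched nonlinearities and
$$A_a=\begin{bmatrix}1&1\\0&0\end{bmatrix},\qquad B_a=\begin{bmatrix}0\\1\end{bmatrix}.$$
Here $h_a(\lambda)=1/(|\lambda-1|^2+1)$. Thus $\varrho=\rho(S)$ for every cluster topology built from this subsystem. All comparisons below are analytical.

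### A. Fully Connected Topology

Let $p=1$ and $s_{11}=g^2$, so that $\varrho=g^2$.

We first evaluate the condition of [3], in its notation. The $(1,1)$ entry of its local matrix inequality gives $\mu\le-2\Phi_{12}-\kappa\Phi_{11}<\Phi_{22}/\kappa$. Hence $\kappa\mu\alpha_1<1$. Its small-gain inequality, applied to the subsystem $j$ with the largest $\mu_j$, then forces $\sum_{i\ne j}\|\mathcal D_i\|^2<1$. This sum is asymptotic to $2g^2N$.

Next, a certificate that uses only $\|D\|$ must fail when $\|D\|\ge1$. Indeed, the coupling $-I_N\otimes\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$ has norm one and makes the network unstabilizable. For Gaussian couplings, $\|D\|\to2\sqrt2\,g$.

| Method | Admissible coupling as $N\to\infty$ |
|---|---|
| Condition of [3] | at most $g\approx(2N)^{-1/2}$ |
| Any certificate using only the induced norm of $D$ | at most $g=1/(2\sqrt2)$ |
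| Theorem 1 | every $g<1$ |
| Any design with $o(N)$ samples and size-independent constants in Definition 4 | no $g>1$ |

For $N=1000$, the first bound is about $0.022$.

The threshold can also be checked directly in this example. On the sliding surface $x_{i2}=-Kx_{i1}$, the reduced dynamics matrix is $(1-K)I$ plus a Gaussian matrix whose spectral radius tends to $g\sqrt{1+K^2}$. It is Hurwitz with high probability if $g<(K-1)/\sqrt{1+K^2}$, and this bound tends to one as $K\to\infty$.

### B. Two Heterogeneous Clusters

Let $p=2$, $s_{12}=s_{21}=s$, and $s_{11}=s_{22}=0$. In the second cluster, replace the $(1,1)$ entry of $A_a$ by $1+\Delta$, with $\Delta\ge2$. The maximum in (5) occurs at a real point $\lambda=1+t$, where
$$\frac1{h_1h_2}=\big(t(t-\Delta)+1\big)^2+\Delta^2 .$$
Hence $\varrho=s/\Delta$, although both local gains peak at one. Making one cluster *more* unstable therefore enlarges the admissible coupling. A condition based on the peak gains alone would miss this by the unbounded factor $\Delta$.

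## VIII. Conclusion

For clustered Gaussian networks with matched nonlinearities and perturbations, the index $\varrho$ separates two regimes of data-driven control. Below one, local data and decentralized ISM controllers give global exponential stability with high probability. Above one, size-independent robust stabilization remains possible, but it needs a number of network samples proportional to the network size. The critical case, sparse random topologies, and quantitative bounds on the local controllers remain open.
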